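\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Qbar}{\overline{\mathbb{Q}}}
\newcommand{\RB}{\mathcal{R}}
\newcommand{\rel}{\mathrel{\triangleright}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\house}{house}

\begin{document}

\title{XNIL: Learning Exact Nonlinear Interpolants\\ without Margins or Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{XNIL: Learning Exact Nonlinear Interpolants}
\institute{}
\maketitle

\begin{abstract}
Polynomial Craig interpolants can be learned from counterexamples, but the NIL
algorithm of Chen et al.\ is known to be complete only for bounded sets
separated by a positive margin. We remove both conditions. Our learner, XNIL,
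uses the same entailment checks and accepts arbitrary counterexamples. For
polynomial formulas with algebraic coefficients, it returns an exact
interpolating inequality of degree at most $m$ whenever one exists, even if the
sets are unbounded, touch, or admit no interpolant with rational coefficients.
Suppose that the coefficients of some interpolant in $n$ variables have size
$L$ and lie in an unknown number field of degree $k$. Then XNIL needs
$D^{O(1)}(kmn)^{O(n\log k)}L$ counterexamples, where $D=\binom{n+m}{n}$, and its
running time is polynomial in this bound and in their length. For fixed $k$ and
a fixed number of variables this is a polynomial-time algorithm, whereas the
known bounds for quantifier elimination over a template are exponential in $D$.
Under the Exponential Time Hypothesis, and with the usual encoding of algebraic
numbers, the exponent $\log k$ is optimal up to a constant factor, already in
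four variables.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Craig interpolant explains the conflict between two formulas in their shared
vocabulary. Since the work of McMillan~\cite{McMillan}, such explanations have
been a major source of predicates and invariants in verification. Over the
reals, a particularly convenient interpolant is a single polynomial inequality
of low degree.

Most methods for finding one rest on positivity certificates. Dai et
al.~\cite{Dai} computed such certificates by semidefinite programming, and
Okudono et al.~\cite{Okudono} refined their method to handle some sets that
touch. Gan et al.\ treated concave quadratic formulas~\cite{Gan16} and later
disjoint compact sets of Archimedean form~\cite{Gan20}. Wu et al.~\cite{Wu}
reached unbounded sets by homogenization. Their characterization of polynomial
interpolants is complete up to an additive error, and their existence theorem
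requires the sets to be disjoint at infinity as well. The procedures of Gao and
Zufferey~\cite{Gao} and of Jovanovi\'c and Dutertre~\cite{JD} return Boolean
combinations of constraints instead of one inequality. Quantifier elimination
(QE) over a template is complete, but its known complexity bounds are
exponential in the number of unknown coefficients.

Sharma et al.~\cite{Sharma} proposed to learn interpolants with support vector
machines (SVMs). Chen et al.~\cite{NIL} developed this idea into the
counterexample-guided algorithm NIL, which only ever checks concrete candidates
and therefore applies to very general formulas. They proved that NIL finds an
interpolant if both sets are \emph{bounded} and can be separated with a
\emph{positive margin}~\cite[Theorem~2]{NIL}. Without a margin, their guarantee
is an interpolant up to a tolerance. Without boundedness, it is convergence in
the limit at interior points~\cite[Theorems~3 and~4]{NIL}.

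In this paper we keep the checks of NIL and replace its learner. The resulting
algorithm, XNIL, terminates with an exact interpolant of degree at most $m$
whenever there is one with algebraic coefficients, with no assumption on the two
sets. For polynomial formulas with algebraic coefficients this is full
completeness. Let $n$ be the number of common variables and $D=\binom{n+m}{n}$.
If the coefficients of some interpolant have size $L$ and generate a field of
degree at most $k$ (Def.~\ref{def:type}), then the number of candidates checked
is
\[
  D^{O(1)}\,(kmn)^{O(n\log k)}\,L .
\]
The learner is told neither $k$, nor $L$, nor the field. Under the hypotheses
of~\cite[Theorem~2]{NIL} we may take $k=1$, and the bound becomes polynomial in
$D$ and logarithmic in the inverse margin. We also prove a conditional lower
bound on the running time, which shows that the factor $\log k$ in the exponent
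is necessary.

For $k=1$ our method adapts the combination of ellipsoids and Diophantine
approximation due to Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS}; see also
\cite{Jiang,DVZ}, and \cite{MT} for cutting planes in learning. The new
difficulty is the unknown field. In linear programming over algebraic
numbers~\cite{AB} the field is determined by the input data. For degenerate
semidefinite programs, rational and algebraic solutions have been recovered from
approximate ones~\cite{MC,KNZ}, but counterexamples need not supply an
approximate interpolant. We show that a \emph{single} counterexample, lying very
close to the zero sets of all remaining interpolants, is enough for progress. It
yields either an exact linear equation for the coefficients, or a short list of
field extensions one of which halves their degree. The proof combines the
decomposition of Frank and Tardos~\cite{FT} with the effective curve selection
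of Basu and Roy~\cite{BR}. The next example shows why field extensions cannot be
avoided.

\begin{example}\label{ex:sqrt}
Let $\phi$ be $u^2=2\wedge u>0\wedge x_1>ux_2$, and let $\psi$ be
$v^2=2\wedge v>0\wedge x_1\le vx_2$. A nonzero rational polynomial contains the
factors $x_1-\sqrt2x_2$ and $x_1+\sqrt2x_2$ with the same multiplicity. If this
is even, the polynomial keeps its sign across the first line. If it is odd, the
polynomial changes sign across the second. Thus every rational candidate, of any
degree, misclassifies an open set and has a rational counterexample. An SVM with
rational samples and kernel parameters yields a rational classifier, so NIL can
run forever for every $m$. XNIL terminates, because $x_1-\sqrt2x_2>0$ is an
interpolant with $k=2$ and $L=1$.
\end{example}

Sect.~\ref{sec:prelim} fixes the model and collects the results we cite.
Sect.~\ref{sec:learning} describes XNIL, and Sect.~\ref{sec:theory} states its
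guarantees. Lower bounds follow in Sect.~\ref{sec:lower} and conclusions in
Sect.~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Let $n,m\ge1$ and $x=(x_1,\dots,x_n)$. The space $\RR[x]_m$ of polynomials of
degree at most $m$ has dimension $D=\binom{n+m}{n}\le(m+1)^n$. We identify a
polynomial with its coefficient vector, write $\|\cdot\|$ for the maximum norm
and $\|\cdot\|_1$ for the $\ell^1$-norm, and take logarithms to base 2.
Constants in $O(\cdot)$ are absolute unless we say otherwise.

\subsection{Craig Interpolants and Counterexamples}

Let $\phi$ and $\psi$ be formulas over the reals with common variables $x$. Let
$A^+,A^-\subseteq\RR^n$ be the projections of their sets of models to these
variables.

\begin{definition}[Interpolant]
Let $p\in\RR[x]_m$ and ${\rel}\in\{>,\ge\}$. The inequality $p\rel0$ is an
\emph{interpolant of degree at most $m$} if it is true on $A^+$ and false on
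$A^-$. When $\rel$ is fixed, we then call $p$ \emph{valid}.
\end{definition}

An equation $p=0$ can be written as $-p^2\ge0$, at the price of doubling $m$.

The learner reaches $\phi$ and $\psi$ only through a \emph{teacher}, which
performs the entailment check and the counterexample generation of NIL. In one
\emph{round} the learner submits a candidate $p\rel0$. The teacher accepts it if
it is an interpolant. Otherwise it returns an arbitrary misclassified point $a$
with a label $\chi$, where $\chi=1$ means $a\in A^+$ and $\chi=-1$ means
$a\in A^-$. Hence
\begin{equation}\label{eq:cut}
  \chi\,p(a)\le0\le\chi\,p^*(a)\qquad\text{for every valid }p^*.
\end{equation}
We assume that the learner can approximate $a$ by rationals and can test whether
a polynomial with algebraic coefficients vanishes at $a$. Statements about
running time refer to algebraic counterexamples.

\subsection{Algebraic Numbers}

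For a polynomial $p$ over $\Qbar\subset\mathbb{C}$ and a number field $F$, let
$F(p)$ be the field generated over $F$ by the coefficients of $p$. Automorphisms
of $\Qbar$ act on polynomials coefficientwise. The images of $p$ under those
fixing $F$ are its \emph{conjugates over $F$}; there are $[F(p):F]$ of them. The
\emph{house} of an algebraic number is the largest absolute value of its
conjugates over $\QQ$.

\begin{definition}[Type]\label{def:type}
Let $k,L\ge1$ be integers. A polynomial $p\in\RR[x]_m$ has \emph{type $(k,L)$}
if $[\QQ(p):\QQ]\le k$ and its coefficients are algebraic integers of house at
most $2^L$.
\end{definition}

Every $p\in\RR[x]_m$ with algebraic coefficients has some type after
multiplication by a positive integer. We encode a tuple of real algebraic
numbers in the usual way: by the dense minimal polynomial and an isolating
interval of one number $\theta$, and by rational polynomials that express the
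entries in terms of $\theta$. Arithmetic, sign tests, linear algebra,
factorization, and adjoining a bounded number of further algebraic numbers then
take polynomial time~\cite{BPR,LLL}.

Let $\omega_1,\dots,\omega_s$ generate a field of degree $e$. Then some
$\omega_1+\sum_{i>1}c_i\omega_i$ with integers $0\le c_i\le e^2$ is a primitive
element, because the bad tuples are zeros of a nonzero polynomial of degree at
most $\binom e2$.

\subsection{Algorithmic Tools}

\begin{fact}[Ellipsoid method {\cite[Theorem~3.2.1]{GLS}}]\label{fact:ell}
Given $r\ge1$ and a rational $0<\rho\le1/2$, a deterministic procedure proposes
rational points $z_1,\dots,z_T\in[-1,1]^r$, where $T=O(r^2\log(r/\rho))$, and
receives a nonzero $c_i\in\QQ^r$ after each $z_i$. Whatever the answers are, the
set $\{z\in[-1,1]^r: c_i\cdot(z-z_i)\ge0\text{ for all }i\}$ has volume less
than $(2\rho)^r$. The time is polynomial in $r$ and in the lengths of $\rho$ and
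the $c_i$.
\end{fact}

\begin{fact}[Simultaneous approximation {\cite[Proposition~1.39]{LLL}}]
\label{fact:lll}
Given $w\in\QQ^M$ with $\|w\|=1$ and a rational $0<\eta<1$, one computes in
polynomial time a vector $u\in\ZZ^M$ with $1\le\|u\|\le2^{M^2}\eta^{-M}$ such
that every entry of $\|u\|w-u$ has absolute value at most $\eta$.
\end{fact}

Here the common denominator in~\cite{LLL} equals $\|u\|$, since $\|w\|=1$ and
$\eta<1$.

\begin{fact}[Elimination and curve selection]\label{fact:rag}
Let $S\subseteq\RR^l$ be defined by a conjunction of $s$ polynomial equations
and inequalities of degree at most $d$, with integer coefficients of at most
$\tau$ bits.
\begin{enumerate}
\item[(a)] The projection of $S$ to the first coordinate has a quantifier-free
description by integer polynomials with coefficients of $\tau(d+l)^{O(l)}$ bits
\cite[Theorem~14.16]{BPR}.
\item[(b)] Suppose that $0$ lies in the closure of $S$. In time
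$(s+d+l)^{O(l)}\tau^{O(1)}$ one computes a nonzero $G\in\ZZ[t,Y]$, of degree
$(d+l)^{O(l)}$ and with coefficients of $\tau(d+l)^{O(l)}$ bits, with the
following property. Some semialgebraic path that starts at $0$ and lies in $S$
for small $t>0$ has all its coordinates in $\QQ(t,y)$, where $y=y(t)$ is a real
root of $G$ \cite[Theorems~2 and~3]{BR}.
\end{enumerate}
\end{fact}

We regard $y$ and the path as Puiseux series in $t$ over $\Qbar$. We write
$\ord$ for the lowest exponent of a series, with $\ord0=\infty$. Automorphisms
of $\Qbar$ act on series coefficientwise and preserve $\ord$.

\section{Learning Exact Interpolants}\label{sec:learning}

We first describe a core algorithm XNIL$_{k,L}$, which is given a type $(k,L)$
and a relation $\rel$. Sect.~\ref{sec:variant} removes these parameters. The
lemmas of this section are proved in Appx.~\ref{app}.

\subsection{The Core Algorithm}

The algorithm explores a tree of real number fields with root $\QQ$. A field is
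stored as $F=\QQ(\theta)$, where $\theta$ is a real algebraic integer of degree
$e$. Let $h\ge1$ be an integer with $\house(\theta)\le2^h$, chosen within an
additive constant of the least such integer.

At each field the algorithm maintains a space $H\subseteq\RR[x]_m$ of
candidates, defined by linear equations over $F$. Let $r=\dim H$. By Gaussian
elimination, some $r$ of the coefficients of $p\in H$ serve as coordinates on
$H$; call this subtuple $z(p)$. Then $p=z(p)\cdot q$ for a basis
$q=(q_1,\dots,q_r)$ of $H$ with coefficients in $F$. The word ``polynomial'' in
Lemmas~\ref{lem:critical} and~\ref{lem:descent} includes polynomial dependence
on $D$ and on the encoding lengths of $F$ and $H$.

Put $d=k^2m$ and $N=(2^{L+1}D)^{k^2}$. Call $f\in\ZZ[x]$ \emph{small} if
$\deg f\le d$ and $\|f\|_1\le N$. For $k\ge2$, a point $a\in\QQ^n$ is
\emph{generic} if no nonzero small polynomial vanishes at $a$. For $k=1$, every
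rational point counts as generic.

\subsubsection{Finding a critical point.}
The valid polynomials may form a set of measure zero, so cutting planes alone
need not find one. If they fail for long enough, however, one counterexample is
almost a zero of every valid polynomial in $H$. Nearly tight constraints play a
similar role in~\cite{LSW,DVZ}.

\begin{lemma}[Critical points]\label{lem:critical}
Let $H\ne\{0\}$ and let $0<\varepsilon\le1/2$ be rational. Within
$O(D^2\log(D/\varepsilon))$ rounds, the learner finds a valid polynomial, or
finds that $H$ contains none, or finds a generic $a\in\QQ^n$ with $q(a)\neq0$
and
\begin{equation}\label{eq:critical}
  |p(a)|\le\varepsilon\,\|q(a)\|\,\|z(p)\|\qquad\text{for every valid }p\in H.
\end{equation}
The candidates have length polynomial in that of $\varepsilon$. The time is
polynomial in the lengths of $\varepsilon$ and the counterexamples and, if
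$k\ge2$, in $(d+1)^n\log N$.
\end{lemma}

We call such a point \emph{$\varepsilon$-critical} for $H$.

\subsubsection{Extending the field.}
A valid $p$ is tiny at a critical point, but its conjugates need not be. In
Example~\ref{ex:sqrt}, a point on the boundary tells $x_1-\sqrt2x_2$ from
$x_1+\sqrt2x_2$. Our key lemma turns any such numerical distinction into an
algebraic one, without knowledge of $p$.

\begin{lemma}[Fields from a point]\label{lem:field}
Let $k\ge2$. There are integers $\Delta=(kmn)^{O(n)}$ and $1\le B\le\Delta L$,
depending only on $n,m,k,L$, for which the following holds. From a generic
$a\in\QQ^n$ one computes, in time polynomial in $\Delta$, $L$ and the length of
$a$, a set $\Theta(a)$ of algebraic integers such that:
\begin{enumerate}
\item[(i)] $\Theta(a)$ is closed under conjugation over $\QQ$ and has at most
$\Delta$ elements, each of degree at most $\Delta$ and house at most
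$2^{\Delta L}$;
\item[(ii)] if $p$ has type $(k,L)$ and a conjugate $p'$ over $\QQ$ with
$|p'(a)|>2^B|p(a)|$, then for some $\beta\in\Theta(a)$ the polynomials $p$ and
$p'$ are not conjugate over $\QQ(\beta)$.
\end{enumerate}
\end{lemma}

The bounds in (i) depend on none of $a$, $F$ and $H$, so they do not compound
along the tree. For $k=1$ we set $B=0$.

\subsubsection{Reducing the dimension.}
If no conjugate of $p$ over $F$ is much larger than $p$ at the critical point,
then \eqref{eq:critical} can be rounded to an exact equation. Define
\begin{equation}\label{eq:param}
\begin{aligned}
 W&=2^{he}k\,(Dk^22^L)^k, &\qquad K&=De^2\,2^{(h+1)e}\,W,\\
 U&=2^{(De)^2}(3K)^{De}, &\qquad \varepsilon_F&=2^{-B-2}/(UK).
\end{aligned}
\end{equation}

\begin{lemma}[Exact equations]\label{lem:descent}
From an $\varepsilon_F$-critical point $a$ for $H$, one computes a nonzero
$b\in F^r$ with the following property. If $p\in H$ is valid and of type
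$(k,L)$, and $|p'(a)|\le2^B|p(a)|$ for all conjugates $p'$ of $p$ over $F$, then
$b\cdot z(p)=0$. The length of $b$ is $(\log U)^{O(1)}$, independently of $a$
and $H$. The time is polynomial in $\log(1/\varepsilon_F)$ and the length of
$a$.
\end{lemma}

The learner cannot tell which of the last two lemmas applies, so it acts on
both (Algorithm~\ref{alg}).

\begin{algorithm}[t]
\caption{XNIL$_{k,L}$}\label{alg}
\KwIn{$n$, $m$, a type $(k,L)$, a relation $\rel$, and a teacher for
$\phi,\psi$.}
put $(\QQ,0)$ into an empty queue\;
\While{the queue is not empty}{
  remove a pair $(F,j)$ from the queue, and set $H\leftarrow\RR[x]_m$\;
  \While{$H\neq\{0\}$}{
    apply Lemma~\ref{lem:critical} to $H$ and $\varepsilon_F$\;
    \lIf{the teacher accepted a candidate}{\Return that candidate}
    \lIf{$H$ was found to contain no valid polynomial}{leave the inner loop}
    let $a$ be the critical point found\;
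    \If{$j<\log k$}{
      add $(F(\operatorname{Re}\beta,\operatorname{Im}\beta),\,j+1)$ to the
      queue for every $\beta\in\Theta(a)$\;
    }
    $H\leftarrow\{p\in H: b\cdot z(p)=0\}$, with $b$ from
    Lemma~\ref{lem:descent}\;
  }
}
report failure\;
\end{algorithm}

\subsection{Comparison with Direct Methods}

QE over a template treats the $D$ coefficients as variables. Its known bounds
are exponential in $D$, hence in $m^2$ already for $n=2$, even when a simple
interpolant exists. Enumerating all possible fields and running a lattice method
in each is complete too, but there are exponentially many fields in terms of $L$
already for $k=2$. Recovering algebraic numbers from their digits~\cite{KLL}
would require the candidates to converge to an interpolant, and the teacher is
not obliged to bring this about. XNIL avoids these costs and assumptions. Its
bound is governed by the simplest interpolant, so QE may still be preferable
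when every interpolant has a very large $k$ or $L$.

\subsection{A Parameter-Free Variant}\label{sec:variant}

For a sufficiently large integer constant $C$, put
\[
  \RB(k,L)=D^C(kmn)^{Cn\log k}L .
\]
The algorithm XNIL lists the pairs $(k,L)$ of powers of two (including $1$) by
increasing value of $k\,\RB(k,L)$. For each pair it runs XNIL$_{k,L}$ with both
relations $>$ and $\ge$, and it stops at the first accepted candidate.

\section{Soundness, Completeness and Complexity}\label{sec:theory}

The three theorems below hold for arbitrary sets $A^+$ and $A^-$ and for every
choice of counterexamples. All proofs are in Appx.~\ref{app}. We begin with the
core algorithm.

\begin{theorem}[Soundness and termination of XNIL$_{k,L}$]\label{thm:sound}
XNIL$_{k,L}$ stops after at most $\RB(k,L)$ rounds, and any inequality it
returns is an interpolant of degree at most $m$. Its candidates have length
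$\RB(k,L)^{O(1)}$. Its running time is polynomial in $\RB(k,L)$ and the maximal
length of a counterexample.
\end{theorem}

\begin{theorem}[Completeness of XNIL$_{k,L}$]\label{thm:core}
If some valid polynomial has type $(k,L)$, then XNIL$_{k,L}$ returns an
interpolant.
\end{theorem}

Failure therefore proves that no valid polynomial has type $(k,L)$. In case of
success, the polynomial returned may be of a larger type. Our main result
follows from these two theorems.

\begin{theorem}[Completeness of XNIL]\label{thm:main}
\begin{enumerate}
\item[(i)] If $\phi$ and $\psi$ have an interpolant of degree at most $m$ and
type $(k,L)$, then XNIL returns an interpolant of degree at most $m$ within
$D^{O(1)}(kmn)^{O(n\log k)}L$ rounds. Its running time is polynomial in this
bound and the maximal length of a counterexample.
\item[(ii)] If $\phi$ and $\psi$ are polynomial formulas with real algebraic
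coefficients, then XNIL returns an interpolant of degree at most $m$ whenever
one with real coefficients exists.
\end{enumerate}
\end{theorem}

Part (i) also applies to formulas with transcendental functions, provided a
teacher is available. It covers the whole situation of~\cite[Theorem~2]{NIL},
whose hypotheses are, up to normalization, those of the next statement.

\begin{corollary}[Bounded sets with a margin]\label{cor:margin}
Let $0<\gamma\le1\le\Gamma$. Suppose that all monomials of degree at most $m$
have absolute value at most $\Gamma$ on $A^+\cup A^-$. Suppose also that some
$p\in\RR[x]_m$ with $\|p\|\le1$ satisfies $p\ge\gamma$ on $A^+$ and
$p\le-\gamma$ on $A^-$. Then XNIL succeeds within
$D^{O(1)}\log(2\Gamma/\gamma)$ rounds.
\end{corollary}

We can also count the work of the teacher. Let $|\phi|$ be the length of $\phi$,
with exponents written in unary, and put $\Lambda=|\phi|+|\psi|+m+L$.

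\begin{corollary}[Total running time]\label{cor:time}
Fix the total number of variables. Given $m$ and polynomial formulas
$\phi,\psi$ over $\QQ$ that have an interpolant of degree at most $m$ and type
$(k,L)$, one computes an interpolant of degree at most $m$ in deterministic time
$(k\Lambda)^{O(\log 2k)}$. The implied constant depends only on the number of
variables.
\end{corollary}

\section{Limits of Exact Interpolation}\label{sec:lower}

For fixed $k\ge2$, Corollary~\ref{cor:time} gives time $\Lambda^{O(\log k)}$.
This exponent is best possible under the Exponential Time Hypothesis
(ETH)~\cite{IP}, which says that, for some $\epsilon>0$, no deterministic
algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$. The
lower bound holds even for algorithms that read $\phi$ and $\psi$. It does rely
on the output being encoded as in Sect.~\ref{sec:prelim}.

\begin{theorem}[Optimality of the exponent]\label{thm:lower}
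Assume ETH. There are $\delta>0$ and $k_0$ such that, for each fixed $k\ge k_0$,
no deterministic algorithm solves the following problem in time
$O(\Lambda^{\delta\log k})$. The input consists of $m$, $L$ and polynomial
formulas $\phi,\psi$ over $\QQ$ in four variables that have an interpolant of
degree at most $m$ and type $(k,L)$. The output is any interpolant of degree at
most $m$.
\end{theorem}

Two further features of Theorem~\ref{thm:main} are forced by the learning model:
the linear dependence on $L$, and the need for some restriction on the
coefficients.

\begin{proposition}[Thresholds]\label{prop:threshold}
Let $\phi$ be $x>c$, let $\psi$ be $x\le c$, and let $m=1$. Every deterministic
learner needs more than $L$ rounds for some integer $1\le c\le2^L$ and some
teacher. It never succeeds for some real $c$ and some teacher.
\end{proposition}

\section{Conclusions}\label{sec:concl}

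Counterexample-guided interpolation needs neither boundedness nor a margin to be
complete. Its cost can be bounded in terms of the arithmetic of the simplest
interpolant, and the counterexamples themselves reveal a suitable coefficient
field. With a fixed number of variables and a fixed field degree $k$, the
optimal exponent of the running time is $\Theta(\log k)$ under ETH.

These results are theoretical: XNIL has not been implemented, and its constants
are large. Running it in alternation with NIL would keep the practical behavior
of the SVM learner and add our guarantee. The parameter-free variant does not
stop when no interpolant exists. We leave open whether, for fixed $n$, the
number of rounds can be made polynomial in $k$ while keeping the running time of
Theorem~\ref{thm:main}.

\appendix

\section{Proofs of Lemmas and Theorems}\label{app}

\subsection{Critical Points and Exact Equations}

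\begin{proof}[of Lemma~\ref{lem:critical}]
Choose a power $\rho$ of $1/2$, with $\log(1/\rho)=O(\log(D/\varepsilon))$, so
small that the number $T$ of steps in Fact~\ref{fact:ell} always satisfies
$32rT\rho\le\varepsilon$. Run that procedure. When it proposes $z_i$, submit the
polynomial $z_i\cdot q$. If it is accepted, we are done. Otherwise we receive a
counterexample $(a_i,\chi_i)$.

If $q(a_i)=0$, every member of $H$ vanishes at $a_i$ and misclassifies it just
as the candidate does. Then $H$ contains no valid polynomial. If $q(a_i)\ne0$,
put $\hat c_i=\chi_iq(a_i)/\|q(a_i)\|$. Answer with a dyadic vector $c_i$, with
entries of $O(\log(D/\varepsilon))$ bits, such that
$\|c_i-\hat c_i\|_1\le\rho$. Then $0<\|c_i\|_1\le2r$, and $c_i\cdot z_i\le\rho$
by \eqref{eq:cut}.

Suppose that all $T$ steps are completed, and let
\[
  P=\{z\in[-1,1]^r: c_i\cdot z\ge-\rho\text{ for all }i\}.
\]
We claim that $\max_{z\in P}c_j\cdot z\le\varepsilon/4$ for some $j$. If not,
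take one maximizer for each index and let $\bar z$ be their average. Then
$c_i\cdot\bar z>\varepsilon/(4T)-\rho$ for all $i$. Every $z$ with
$\|z-\bar z/2\|\le\rho$ lies in $[-1,1]^r$ and satisfies
\[
  c_i\cdot(z-z_i)>\frac{\varepsilon}{8T}-\frac\rho2-2r\rho-\rho\ge0
  \qquad\text{for all }i.
\]
These points form a cube of volume $(2\rho)^r$, contradicting
Fact~\ref{fact:ell}.

Find such a $j$ by linear programming. Let $p\in H$ be valid and nonzero, and
put $z=z(p)/\|z(p)\|$. By \eqref{eq:cut} we have $\hat c_i\cdot z\ge0$ for all
$i$. Hence $z\in P$, and
$0\le\hat c_j\cdot z\le\varepsilon/4+\rho\le\varepsilon/2$. So
\eqref{eq:critical} holds for every $a$ with $q(a)\ne0$ and
\begin{equation}\label{eq:close}
  \Bigl\|\frac{q(a)}{\|q(a)\|}-\frac{q(a_j)}{\|q(a_j)\|}\Bigr\|_1
  \le\frac\varepsilon2 .
\end{equation}
This is the case on a neighborhood of $a_j$. For algebraic $a_j$, a radius of
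$2^{-\mathrm{poly}}$ suffices, since $\|q(a_j)\|\ge2^{-\mathrm{poly}}$ and the
derivatives of $q$ near $a_j$ are at most $2^{\mathrm{poly}}$. For $k=1$, take a
rational point of polynomial length in this neighborhood.

For $k\ge2$, choose an integer $w>\log N$ with $2^{-w}$ below the radius. Let
the $\nu$-th coordinate of $a$ be an odd multiple of $2^{-w(d+1)^{\nu-1}}$
nearest to that of $a_j$. A nonzero term $f_\alpha a^\alpha$ of a small
polynomial then has 2-adic valuation
$v_2(f_\alpha)-w\sum_\nu\alpha_\nu(d+1)^{\nu-1}$, where $0\le v_2(f_\alpha)<w$.
These valuations are pairwise distinct, so the terms cannot sum to zero. Thus
$a$ is generic.

Finally, the $z_i$ are computed from the short vectors $c_i$ alone, which bounds
the length of the candidates. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:descent}]
\emph{Construction.} Identify $v=(v_{i\nu})\in\QQ^{re}$ with the vector in $F^r$
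whose $i$-th entry is $\sum_{\nu=0}^{e-1}v_{i\nu}\theta^\nu$. Put
$c=q(a)/\|q(a)\|$ and $\hat c=(c_i\theta^\nu)_{i,\nu}\in\RR^{re}$, and note that
$\|\hat c\|\ge1$. Choose a rational $\tilde c$ of norm 1 within distance
$\varepsilon_F$ of $\hat c/\|\hat c\|$. Fact~\ref{fact:lll}, applied to
$\tilde c$ with $\eta=1/(3K)$, gives $u\in\ZZ^{re}$ with $1\le\|u\|\le U$.

The trace form of $F/\QQ$ is nondegenerate. So there is a unique $b\in F^r$ with
$\Tr_{F/\QQ}(b_i\theta^\nu)=u_{i\nu}$ for all $i,\nu$, and $b\ne0$. It solves a
linear system that involves only $u$ and $\theta$, which gives the bound on its
length.

\emph{Correctness.} Let $p$ be as in the lemma. The field $\QQ(p)$ has a
primitive element $\alpha$ that is an algebraic integer of house at most
$Dk^22^L$. Fix $0\le j<e$ and $0\le l<k$, and put
\[
  w=\theta^j\Tr_{F(p)/F}\bigl(\alpha^lz(p)\bigr)
   =\theta^j\sum\nolimits_\sigma\sigma(\alpha)^l\,\sigma(z(p))\in F^r ,
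\]
where $\sigma$ ranges over the at most $k$ embeddings of $F(p)$ that fix $F$.
The entries of $w$ are algebraic integers of house at most $W$. Since $q$ has
coefficients in $F$, we have $c\cdot\sigma(z(p))=(\sigma p)(a)/\|q(a)\|$. By the
hypothesis and \eqref{eq:critical}, this has absolute value at most
$2^{B+L}\varepsilon_F$. Therefore $|c\cdot w|\le2^BW\varepsilon_F$.

Let $\mu$ be the minimal polynomial of $\theta$. For an algebraic integer
$\omega\in F$, consider $\sum_\tau\tau(\omega)\,\mu(X)/(X-\tau\theta)$, where
$\tau$ ranges over the embeddings of $F$. This polynomial has degree less than
$e$ and takes the value $\mu'(\theta)\omega$ at $\theta$. Its coefficients are
rational integers of absolute value at most $e2^{(h+1)e}\house(\omega)$. Hence
$\mu'(\theta)w$ corresponds to a vector $v\in\ZZ^{re}$ with $\|v\|_1\le K$.

As $|\mu'(\theta)|\le2^{(h+1)e}$, we obtain
$|\hat c\cdot v|=|\mu'(\theta)\,c\cdot w|\le2^BK\varepsilon_F$, and so
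$|\tilde c\cdot v|\le2^{B+1}K\varepsilon_F$. It follows that
\[
  |u\cdot v|\le\|u\|\,|\tilde c\cdot v|+\eta\|v\|_1\le\tfrac12+\tfrac13<1 .
\]
The integer $u\cdot v$ is therefore zero. By the definition of $b$, this means
\[
  \Tr_{F/\QQ}\Bigl(\theta^j\mu'(\theta)
  \Tr_{F(p)/F}\bigl(\alpha^l\,b\cdot z(p)\bigr)\Bigr)=0 .
\]
The $\theta^j$ span $F$ over $\QQ$, the $\alpha^l$ span $F(p)$ over $F$, and
both trace forms are nondegenerate. Hence $b\cdot z(p)=0$. \qed
\end{proof}

\subsection{Fields from a Point}

Throughout this subsection $k\ge2$. We first replace $a$ by an arc of bounded
complexity, along which large ratios at $a$ become infinite.

\begin{lemma}[Arcs]\label{lem:arc}
There is a positive integer $B\le(kmn)^{O(n)}L$, independent of $a$, for which
the following holds. From $a\in\QQ^n$ one computes a nonzero $G\in\ZZ[t,Y]$ of
degree $(kmn)^{O(n)}$, with coefficients of $(kmn)^{O(n)}L$ bits, in time
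polynomial in these bounds and the length of $a$. For some Puiseux root $y$ of
$G$ and some $\zeta\in\QQ(t,y)^n$, all small $f,g$ satisfy
\[
  |f(a)|<2^{1-B}|g(a)|\quad\Longrightarrow\quad\ord f(\zeta)>\ord g(\zeta).
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)$ be the vector of the $M=\binom{n+d}{n}$ monomials of degree at
most $d$, so that $f(x)=f\cdot\Psi(x)$. Put $U_0=2^{M^2}(4N)^M$.

\emph{Step 1: the decomposition of Frank and Tardos~\cite{FT}.} Start with
$w_1=\Psi(a)\ne0$. While $w_i\ne0$, apply Fact~\ref{fact:lll} to $w_i/\|w_i\|$
with $\eta=1/(4N)$ to obtain $u_i$. Then set $\lambda_i=\|w_i\|/\|u_i\|$ and
$w_{i+1}=w_i-\lambda_iu_i$.

In a coordinate where $w_i$ vanishes, so do $u_i$ and $w_{i+1}$. In a coordinate
where $w_i$ has maximal absolute value, $u_i$ is nonzero and $w_{i+1}$ vanishes.
So the process stops after $s\le M$ steps, and $u_1,\dots,u_s$ are linearly
independent. It takes polynomial time, as each step multiplies the common
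denominator by at most $U_0$. We obtain
\[
  \Psi(a)=\sum_{i=1}^s\lambda_iu_i,\qquad \lambda_i>0,\qquad
  \lambda_{i+1}\|u_{i+1}\|=\|w_{i+1}\|\le\frac{\lambda_i}{4N},\qquad
  1\le\|u_i\|\le U_0 .
\]

\emph{Step 2: a cell around $a$.} Extend $u_1,\dots,u_s$ by unit vectors to a
basis $u_1,\dots,u_M$ of $\QQ^M$, and write $\Psi(x)=\sum_ig_i(x)u_i$. By
Cramer's rule, the $g_i$ are rational polynomials of degree at most $d$ whose
numerators and common denominator have $(kmn)^{O(n)}L$ bits. Let
$\Sigma\subseteq\RR^n$ be defined by
\[
  g_i>0\ \ (i\le s),\qquad g_i=0\ \ (i>s),\qquad
  4N\|u_{i+1}\|\,g_{i+1}\le g_i\ \ (i<s).
\]
We have $g_i(a)=\lambda_i$ for $i\le s$, and $a\in\Sigma$.

For a small $f$, let $\iota(f)$ be the least $i\le s$ with $f\cdot u_i\ne0$. If
there is none, put $\iota(f)=\infty$; then $f$ vanishes on $\Sigma$. If
$\iota=\iota(f)$ is finite, then on $\Sigma$
\[
  |f-(f\cdot u_\iota)g_\iota|\le\sum_{\iota<i\le s}N\|u_i\|g_i
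  \le\frac14\sum_{\iota\le i<s}g_i\le\frac{g_\iota}3 ,
\]
because $g_{i+1}\le g_i/4$. Since $1\le|f\cdot u_\iota|\le NU_0$, we get
\begin{equation}\label{eq:size}
  \tfrac12\,g_{\iota(f)}\le|f|\le2NU_0\,g_{\iota(f)}\qquad\text{on }\Sigma .
\end{equation}

\emph{Step 3: sending the small ratios to zero.} For
$I\subseteq\{1,\dots,s-1\}$ and $v>0$, let $\Sigma_I(v)$ be the set of
$x\in\Sigma$ with $g_{i+1}(x)\le v\,g_i(x)$ for all $i\in I$. By
Fact~\ref{fact:rag}(a), the set $\{v>0:\Sigma_I(v)\ne\emptyset\}$ is described
by nonzero integer polynomials in $v$ with coefficients of $(kmn)^{O(n)}L$ bits.
By Cauchy's root bound, there is a positive integer $B_0\le(kmn)^{O(n)}L$,
independent of $a$ and $I$, such that none of them has a root in
$(0,2^{-B_0}]$.

Take $I=\{i<s:\lambda_{i+1}\le2^{-B_0}\lambda_i\}$. Then
$a\in\Sigma_I(2^{-B_0})$, so $\Sigma_I(v)\neq\emptyset$ for every
$v\in(0,2^{-B_0}]$. Hence the origin lies in the closure of
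\[
  S=\{(v,x_0,x')\in\RR\times\RR\times\RR^n:\ v>0,\ x_0>0,\
      x'/x_0\in\Sigma_I(v)\}.
\]
After clearing denominators, $S$ is defined by $O(M)$ constraints of degree at
most $d+1$. Fact~\ref{fact:rag}(b) yields $G$, a root $y$, and a path
$(v(t),x_0(t),x'(t))$ in $S$ with $\ord v>0$. Put $\zeta=x'/x_0$. Then
$\zeta(t)\in\Sigma_I(v(t))$ for small $t>0$, and so
\begin{equation}\label{eq:chain}
  \ord g_1(\zeta)\le\dots\le\ord g_s(\zeta)<\infty,\qquad
  \ord g_i(\zeta)<\ord g_{i+1}(\zeta)\ \text{ for }i\in I .
\end{equation}
By \eqref{eq:size}, $\ord f(\zeta)=\ord g_{\iota(f)}(\zeta)$ for every small $f$
with $\iota(f)<\infty$.

\emph{Step 4: conclusion.} Put $B=B_0M+\lceil\log(8NU_0)\rceil$, and let
$|f(a)|<2^{1-B}|g(a)|$. Then $g(a)\neq0$, so $\iota(g)<\infty$. If
$\iota(f)=\infty$, then $f(\zeta)=0$ and we are done. Otherwise \eqref{eq:size}
at $a$ gives $\lambda_{\iota(f)}<2^{-B_0M}\lambda_{\iota(g)}$. Hence some
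$i\in I$ satisfies $\iota(g)\le i<\iota(f)$, and \eqref{eq:chain} finishes the
proof. \qed
\end{proof}

Next we need the field generated by the coefficients of $y$. Puiseux expansions
are known to be computable in polynomial time~\cite{Chistov,Walsh}. We give a
direct proof of the form that we use.

\begin{lemma}[Coefficient fields]\label{lem:puiseux}
Let $G\in\ZZ[t,Y]$ be nonzero, of degree at most $\kappa$ (where $\kappa\ge2$),
with coefficients of at most $\tau$ bits. In time $(\kappa\tau)^{O(1)}$ one
computes a set $\Theta$ of $\kappa^{O(1)}$ algebraic integers, closed under
conjugation, of degree at most $\kappa$ and house at most
$2^{\kappa^{O(1)}\tau}$. For every Puiseux root $y$ of $G$ there is a
$\beta\in\Theta$ such that every automorphism of $\Qbar$ fixing $\beta$ fixes
$y$.
\end{lemma}

\begin{proof}
Multiply $y$ by the leading coefficient of $G$ in $Y$, transform $G$
accordingly, and take the squarefree part. We may thus assume that $G$ is monic
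and squarefree in $Y$. All its roots then have nonnegative order, and $y$ is a
power series in $t^{1/\nu}$ for some $\nu\le\kappa$. We try every $\nu$ and
substitute $t^\nu$ for $t$, so we may assume $y\in\Qbar[[t]]$. These changes do
not affect which automorphisms fix $y$. They keep $\deg_YG\le\kappa$, and they
multiply $\deg_tG$ and $\tau$ by at most $\kappa^{O(1)}$.

Let $J$ be the degree in $t$ of the discriminant of $G$ with respect to $Y$. The
difference of two distinct roots has order at most $J$. For an integer $c$, put
$y_c=\sum_{j=0}^Jc^jy^{(j)}$, where $y^{(j)}$ is the $j$-th derivative, and let
$\beta_c=y_c(0)$. The series $\sigma y$ are roots of $G$, so there are at most
$\kappa$ of them. For each $\sigma y\ne y$, the difference
$\sigma\beta_c-\beta_c$ is a nonzero polynomial in $c$ of degree at most $J$.
Hence, for some $c\in\{1,\dots,\kappa J+1\}$, every automorphism fixing
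$\beta_c$ fixes $y$. We try all these $c$.

It remains to find an integer polynomial that vanishes at $\beta_c$. Write
$G_t,G_Y$ for the partial derivatives, and let
$\partial=G_Y\,\partial/\partial t-G_t\,\partial/\partial Y$. Implicit
differentiation gives $y^{(j)}=A_j(t,y)/G_Y(t,y)^{2j}$, where
\[
  A_0=Y,\qquad A_{j+1}=G_Y\,\partial A_j-2j\,A_j\,\partial G_Y .
\]
So $y_c=A(t,y)/G_Y(t,y)^{2J}$ with $A=\sum_jc^jA_jG_Y^{2(J-j)}$. Each step of
the recursion adds $\kappa^{O(1)}$ to the degree and $\kappa^{O(1)}\tau$ to the
bit size.

The resultant $\operatorname{Res}_Y(G,\,ZG_Y^{2J}-A)\in\ZZ[t,Z]$ is nonzero,
because $G$ is squarefree. It has degree at most $\kappa$ in $Z$ and vanishes at
$Z=y_c$. Divide it by the largest possible power of $t$ and set $t=0$. The
result is a nonzero integer polynomial with root $\beta_c$ and coefficients of
$\kappa^{O(1)}\tau$ bits. Multiply each of its roots by its leading coefficient,
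and put these algebraic integers into $\Theta$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:field}]
Take $B$, $G$, $y$ and $\zeta$ from Lemma~\ref{lem:arc}, and let $\Theta(a)$ be
the set that Lemma~\ref{lem:puiseux} computes from $G$. This gives (i) and the
time bound. There is a $\beta_0\in\Theta(a)$ such that every automorphism fixing
$\beta_0$ fixes $y$, and hence $\zeta$.

For (ii), note that $p\ne0$. Let $\tau$ range over the at most $k^2$ embeddings
of $\QQ(p,p')$ into $\Qbar$, and expand
\[
  \prod\nolimits_\tau\bigl((\tau p)(x)-Y\,(\tau p')(x)\bigr)
  =\sum\nolimits_jf_j(x)\,Y^j .
\]
The $f_j$ have rational integer coefficients and degree at most $k^2m$. Each
factor on the left has $\ell^1$-norm at most $2^{L+1}D$. So all $f_j$ are small.
Since $f_0=\prod_\tau\tau p$ is nonzero and $a$ is generic, $f_0(a)\ne0$. Thus
$\iota(f_0)<\infty$ in the proof of Lemma~\ref{lem:arc}, and $f_0(\zeta)\ne0$.

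The number $\xi=p(a)/p'(a)$ is a root of $\sum_jf_j(a)Y^j$, and
$|\xi|<2^{-B}\le1/2$. Choose $j\ge1$ with $|f_j(a)|$ maximal. Then
\[
  0<|f_0(a)|\le2|\xi|\,|f_j(a)|<2^{1-B}|f_j(a)| ,
\]
so $\ord f_0(\zeta)>\ord f_j(\zeta)$ by Lemma~\ref{lem:arc}. In other words, the
coefficient of $Y^j$ in
\[
  \prod\nolimits_\tau\Bigl(1-Y\,\frac{(\tau p')(\zeta)}{(\tau p)(\zeta)}\Bigr)
\]
has negative order. Therefore $\ord(\tau p')(\zeta)<\ord(\tau p)(\zeta)$ for
some $\tau$.

Extend this $\tau$ to an automorphism of $\Qbar$. Put $\zeta'=\tau^{-1}\zeta$
and $\beta=\tau^{-1}\beta_0\in\Theta(a)$. Then
$\ord p'(\zeta')<\ord p(\zeta')$. An automorphism $\sigma$ that fixes $\beta$
also fixes $\zeta'$, and so
\[
  \ord(\sigma p)(\zeta')=\ord\sigma\bigl(p(\zeta')\bigr)=\ord p(\zeta').
\]
Hence $\sigma p\ne p'$. \qed
\end{proof}

\subsection{Soundness, Completeness and Complexity}

\begin{proof}[of Theorem~\ref{thm:sound}]
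Only accepted candidates are returned, and all candidates lie in $\RR[x]_m$.
This proves soundness.

At a field $F$, each iteration of the inner loop ends the loop or lowers
$\dim H$, so there are at most $D$ iterations. By \eqref{eq:param},
$\log(1/\varepsilon_F)\le B+(Dek)^{O(1)}(h+L)$. By Lemma~\ref{lem:critical}, the
number of rounds spent at $F$ is thus at most
\begin{equation}\label{eq:perfield}
  (Dek)^{O(1)}(B+h+L).
\end{equation}
For $k=1$ the only field is $\QQ$, with $e=h=1$ and $B=0$. This gives
$D^{O(1)}L$ rounds.

Let $k\ge2$. The tree has depth at most $\lceil\log k\rceil$, and a node has at
most $D\Delta$ children. So there are $(kmn)^{O(n\log k)}$ nodes. A child
$F'=F(\operatorname{Re}\beta,\operatorname{Im}\beta)$ lies in
$F(\beta,\bar\beta,\sqrt{-1})$, so $[F':F]\le2\Delta^2$. All fields therefore
have degree at most
\[
  e_{\max}=(2\Delta^2)^{\lceil\log k\rceil}=(kmn)^{O(n\log k)} .
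\]
The numbers $2\operatorname{Re}\beta$ and $2\operatorname{Im}\beta$ are
algebraic integers of house at most $2^{\Delta L+1}$. As generator of $F'$ we
take $\theta+2c_1\operatorname{Re}\beta+2c_2\operatorname{Im}\beta$ with
integers $0\le c_1,c_2\le e_{\max}^2$, found by trial. The house grows
additively, by at most $4e_{\max}^22^{\Delta L}$ per level. Hence
$h=O(\Delta L+\log e_{\max})$. Summing \eqref{eq:perfield} over the tree gives
at most $\RB(k,L)$ rounds, if $C$ is large enough.

Every space $H$ is defined by at most $D$ equations on the coefficients of $p$,
each of length $(\log U)^{O(1)}$. So $F$, $H$ and the basis $q$ always have
length $\RB(k,L)^{O(1)}$. The bounds on the candidates and on the time now
follow from Lemmas~\ref{lem:critical}--\ref{lem:descent}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:core}]
Let $p$ be valid and of type $(k,L)$. If the zero polynomial is valid, then so
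is $1$ or $-1$; so we may assume $p\ne0$. Suppose that the algorithm reports
failure. Call a pair $(F,j)$ \emph{good} if $[F(p):F]\le k/2^j$. The root is
good. We show that every good pair that is processed has a good child, which is
impossible in a finite tree.

At a good pair $(F,j)$, the space $H$ contains $p$ when the inner loop starts
and does not contain it when the loop ends. Consider the iteration that removes
$p$, and let $a$ be its critical point. By Lemma~\ref{lem:descent}, $p$ has a
conjugate $p'=\sigma p$, with $\sigma$ fixing $F$, such that
$|p'(a)|>2^B|p(a)|$. In particular $p'\neq p$, so $2\le[F(p):F]\le k/2^j$. Hence
$k\ge2$ and $j<\log k$, and the children given by $\Theta(a)$ are queued.

By Lemma~\ref{lem:field}, there is a $\beta\in\Theta(a)$ such that $p$ and $p'$
are not conjugate over $\QQ(\beta)$, and hence not over $F(\beta)$. Their sets
of conjugates over $F(\beta)$ are thus disjoint subsets of the $[F(p):F]$
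conjugates of $p$ over $F$. One of the two sets has at most $[F(p):F]/2$
elements. If it is the set of $p'$, replace $\beta$ by
$\sigma^{-1}\beta\in\Theta(a)$. In either case we obtain
\[
  [F(\beta,p):F(\beta)]\le\tfrac12\,[F(p):F].
\]
Let $F'=F(\operatorname{Re}\beta,\operatorname{Im}\beta)$. The field $F'(p)$ is
real, and $F(\beta)\subseteq F'(\sqrt{-1})$. Therefore
\[
  [F'(p):F']=[F'(\sqrt{-1},p):F'(\sqrt{-1})]\le[F(\beta,p):F(\beta)]
  \le k/2^{j+1},
\]
so $(F',j+1)$ is good. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
(i) Round $k$ and $L$ up to powers of two $\hat k$ and $\hat L$. Then
$\hat k\le k^2$ and $\hat L\le2L$, so
\[
  R:=\hat k\,\RB(\hat k,\hat L)\le D^{O(1)}(kmn)^{O(n\log k)}L .
\]
By Theorem~\ref{thm:core}, XNIL stops at the pair $(\hat k,\hat L)$ or earlier.
Every pair $(k',L')$ that it tries has $\RB(k',L')\le R/k'$. For fixed $k'$
these values form a geometric progression with sum at most $2R/k'$. Summing over
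$k'$ and the two relations gives at most $8R$ rounds. The time bound follows
from Theorem~\ref{thm:sound}.

(ii) The existence of an interpolant of degree at most $m$ is a first-order
sentence over the real algebraic numbers. These form a real closed field, so by
Tarski's transfer principle there is an interpolant with real algebraic
coefficients. A positive multiple of it has some type, and (i) applies. \qed
\end{proof}

\begin{proof}[of Corollaries~\ref{cor:margin} and~\ref{cor:time}]
For Corollary~\ref{cor:margin}, round the coefficients of $(D\Gamma/\gamma)p$ to
the nearest integers. The values on $A^+\cup A^-$ have absolute value at least
$D\Gamma$ and change by at most $D\Gamma/2$. The result is therefore valid, and
it has type $(1,\lceil\log(2D\Gamma/\gamma)\rceil)$.

For Corollary~\ref{cor:time}, implement the teacher by cylindrical algebraic
decomposition~\cite[Chapter~11]{BPR}, with one extra variable for $\theta$. For
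a fixed number of variables, its time, and hence the length of its
counterexamples, is polynomial in $|\phi|+|\psi|$ and the length of the
candidate. The latter is bounded by Theorem~\ref{thm:sound}, independently of
earlier counterexamples. Now apply Theorem~\ref{thm:main}(i). \qed
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[of Theorem~\ref{thm:lower}]
Fix $t=\lfloor\log k\rfloor\ge1$. Consider a 3-CNF with $\nu$ variables and
$O(\nu^3)$ clauses, where $\nu$ is large in terms of $t$. Split the variables
into $t$ blocks of size at most $\lceil\nu/t\rceil$. An \emph{item} is an
assignment to one block. Number the items $1,2,\dots$; there are at most
$t2^{\lceil\nu/t\rceil}$ of them. Let the family $\mathcal C$ contain, for each
block, the set of its items, and for each clause, the set of items that satisfy
it. The CNF is satisfiable if and only if some set of at most $t$ items meets
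every member of $\mathcal C$.

\emph{Step 1: linear constraints.} We create a gap by hashing, following an idea
of Marx~\cite{Marx}. Let $q$ range over the primes up to $\nu^6$, and $V$ over
the sets of at most $t$ residues modulo $q$. Any set of at most $\nu^2$ items is
mapped injectively to residues by some $q$. Indeed, the product of its pairwise
differences has $O(\nu^5)$ prime factors, while there are
$\Omega(\nu^6/\log\nu)$ primes $q$.

Introduce unknowns $c_i,c_i'$ for each item $i$, and $s_{q,V}$ for each pair
$(q,V)$. Consider the following linear forms, which we call \emph{rows}:
\begin{enumerate}
\item[(a)] $\sum_{i\in E,\ (i\bmod q)\in V}c_i-s_{q,V}$, for all $q$, $V$ and
$E\in\mathcal C$;
\item[(b)] $\sum_Vs_{q,V}$, for all $q$;
\item[(c)] $c_i+c_i'$, for all items $i$.
\end{enumerate}
Only the signs of their coefficients will matter. Let $m$ be the larger of the
number of rows and the number of unknowns. For fixed $t$ we have
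$m=O(2^{\nu/t})$. Number the rows $j=1,2,\dots$. Rename the unknowns
$w_0,\dots,w_m$, adding unused ones as needed.

\emph{Step 2: the formulas.} Let $\ell_0,\dots,\ell_m$ be the Lagrange basis for
the nodes $0,\dots,m$. For each $\alpha\in\{0,\dots,m\}$ we build a monic
$R_\alpha(Y)$ of degree $m$ with distinct rational roots, such that
$\ell_\alpha(-1)R_\alpha(j)$ has the sign of the coefficient of $w_\alpha$ in
row $j$. First place a root at each $j$ where this sign is zero. Then visit the
other $j$ in decreasing order, and add the root $j+\frac12$ if the sign at $j$
is wrong; this does not affect the signs at larger $j$. At most $m$ roots have
been placed. Take the remaining ones from $-1,-2,\dots$.

Let $\pi_i$ be the $i$-th prime, and define three finite subsets of $\RR^2$:
\begin{align*}
 Z_0&=\{(\alpha,\rho):0\le\alpha\le m,\ R_\alpha(\rho)=0\}\cup
      \{(\sqrt{\pi_i},j): j\text{ is row (c) of item }i\},\\
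 Z_\ge&=\{(-1,j): j\text{ is a row (a)}\},\qquad
 Z_>=\{(-1,j): j\text{ is a row (b)}\}.
\end{align*}
Writing $\bar x=(x_1,x_2)$, put
\begin{align*}
 \phi&:\ x_3=x_1x_2\wedge\bigl((\bar x\in Z_0\cup Z_\ge\wedge x_4>0)\vee
        (\bar x\in Z_>\wedge x_4=0)\bigr),\\
 \psi&:\ x_3=x_1x_2\wedge\bar x\in Z_0\wedge x_4\le0 .
\end{align*}
These are mutually contradictory polynomial formulas over $\QQ$ of length
$m^{O(1)}$. The closure of $A^+$ meets $A^-$, so no interpolant has the form
$p\ge0$.

If $p>0$ is an interpolant of degree at most $m$, then $P(X,Y)=p(X,Y,XY,0)$ has
degree at most $m$ in each variable. By continuity,
\begin{equation}\label{eq:P}
  P=0\text{ on }Z_0,\qquad P\ge0\text{ on }Z_\ge,\qquad P>0\text{ on }Z_> .
\end{equation}
Conversely, let $P$ have degree at most $m$ in each variable and satisfy
\eqref{eq:P}. Replace each monomial $X^aY^b$ by $x_1^{a-c}x_2^{b-c}x_3^c$, where
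$c=\min(a,b)$, and add $x_4$. This gives an interpolant $p>0$ of degree at most
$m$.

The zeros $(\alpha,\rho)$ in \eqref{eq:P} say exactly that each $P(\alpha,Y)$ is
a scalar multiple of $R_\alpha(Y)$. That is,
\[
  P=\sum\nolimits_\alpha w_\alpha\,\ell_\alpha(X)R_\alpha(Y)
  \qquad\text{with }w_\alpha\in\QQ(P).
\]
The value $P(-1,j)$ is then row $j$, with each term multiplied by a positive
rational weight. So \eqref{eq:P} requires the weighted rows (a) to be
nonnegative and the weighted rows (b) to be positive. Finally, let
$c_i=w_\alpha$ and $c_i'=w_{\alpha'}$. The zero at $(\sqrt{\pi_i},j)$ says that
\begin{equation}\label{eq:root}
  c_i'=r_i\,\frac{\sqrt{\pi_i}-\alpha'}{\sqrt{\pi_i}-\alpha}\;c_i
\end{equation}
for a fixed rational $r_i\ne0$. Since $\alpha\ne\alpha'$, it follows that
$\sqrt{\pi_i}\in\QQ(P)$ whenever $c_i\ne0$.

\emph{Step 3: the satisfiable case.} Let $T$ be a set of at most $t$ items that
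meets every member of $\mathcal C$. Put $c_i=1$ on $T$ and $c_i=0$ elsewhere,
and define $c_i'$ by \eqref{eq:root}. For each $q$, let $s_{q,V}$ be a small
positive rational when $V=T\bmod q$, and zero otherwise. Set the unused unknowns
to zero. Then \eqref{eq:P} holds. All numbers involved lie in
$\QQ(\sqrt{\pi_i}:i\in T)$, and all rationals involved have $m^{O(1)}$ bits.
Clearing denominators gives an interpolant of type $(k,L)$ with $L=m^{O(1)}$.

\emph{Step 4: the unsatisfiable case.} Take any interpolant $p>0$ of degree at
most $m$ with algebraic coefficients, and let $T=\{i:c_i\ne0\}$. Suppose that
$|T|\le\nu^2$, and choose a $q$ that is injective on $T$. By row (b), some
$s_{q,V}$ is positive. By the rows (a), the set $\{i\in T:(i\bmod q)\in V\}$
then meets every member of $\mathcal C$. It has at most $|V|\le t$ elements, a
contradiction. So $|T|>\nu^2$, and $[\QQ(p):\QQ]\ge2^{|T|}>2^{\nu^2}$. Every
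encoding of $p$ is longer than $2^{\nu^2}$.

\emph{Step 5: deciding the CNF.} We have $\Lambda=m^{O(1)}$. Run the supposed
algorithm for its allotted $O(\Lambda^{\delta\log k})$ steps. Check its output,
if any, in polynomial time as in the proof of Corollary~\ref{cor:time}. By
Steps~3 and~4, for large $\nu$ the output is an interpolant of degree at most
$m$ if and only if the CNF is satisfiable. For fixed $k$, the total time is
$O(2^{C'(\delta+1/t)\nu})$ with an absolute constant $C'$. For small $\delta$
and large $k_0$ this contradicts ETH. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:threshold}]
For the first claim, the teacher keeps an interval of integers $c$ that are
consistent with its answers, initially $\{1,\dots,2^L\}$. In each round it
returns the midpoint, a half-integer, with the label opposite to the one the
candidate assigns. Half of the integers remain consistent. So the first $L$
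candidates are all rejected for some $c$.

For the second claim, consider all finite sequences of rational
counterexamples. The learner submits only countably many candidates in response
to them. Choose a real $c$ that is a root of no nonzero polynomial among these.
Each such candidate has a constant truth value near $c$, so it has a rational
counterexample, and the teacher returns one. \qed
\end{proof}

\end{document}
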